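\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\p}{{\boldsymbol{p}}}
\newcommand{\bD}{{\boldsymbol{D}}}
\newcommand{\oD}{{\overline{\boldsymbol{D}}}}
\newcommand{\oF}{\overline{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\bad}{\mathrm{bad}}

\title{A Short Proof of the Regret Bounds for Min-Max $k$-Path Selection\\
in the Stochastic Semi-Bandit Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transfer that is split over $k$ paths of a network ends when its slowest
part arrives. Aoki and Nakamura studied how to learn the best $k$ paths when
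the edge delays are random, and proved a distribution-dependent and a
distribution-independent regret bound for their algorithm SDCB-MMLP. This
note gives a short, elementary proof of both bounds, for the same algorithm
and with smaller constants. The two bounds follow from one inequality, by
applying Cauchy--Schwarz with two different weights. The only concentration
result used is Hoeffding's inequality for the binomial distribution.
\end{abstract}

\section{Introduction}

Data and goods are often sent through a network along several routes at once.
The delay that matters is then that of the slowest route. Its expectation
depends on the full distributions of the edge delays, so a sender who does not
know the network must learn more than the mean delays.

Aoki and Nakamura \cite{AN} modeled this task as a semi-bandit problem and
introduced the algorithm SDCB-MMLP. Their main result
\cite[Theorem~5.3]{AN} gives explicit regret bounds of order $\ln n$ and
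$\sqrt{n\ln n}$ after $n$ rounds. Their proof controls the empirical
distributions uniformly, by the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality
with Massart's sharp constant \cite{Massart}. It bounds the regret of one
round by a monotonicity argument and a path-by-path hybrid argument. The
logarithmic bound then requires an infinite family of events, two auxiliary
sequences, and a summation over the sorted gaps of each edge. The square-root
bound has a separate summation.

In this note we prove the same theorem without these tools, using two
observations.
\begin{itemize}
\item The regret of a round is bounded by an \emph{integral} of the errors in
the cumulative distribution functions (CDFs). Hence the confidence band need
not hold everywhere. It suffices that the set where it fails is short on
average, and this can be checked one point at a time.
\item If edge $i$ is traversed $N_i$ times in suboptimal rounds, the regret is
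bounded above in terms of the $\sqrt{N_i}$, and below by a linear combination
of the $N_i$. The upper bound alone gives the square-root bound. Comparing it
with the lower bound gives the logarithmic one.
\end{itemize}
The whole proof is in Section~\ref{sec:bound} and Appendix~\ref{app}. It
lowers the constant $534$ of the logarithmic bound to $54$.

\section{Related Work}

SDCB-MMLP is based on the SDCB policy of Chen et al.\ \cite{Chen}. The
analysis in \cite{AN} follows theirs, which combines the DKW inequality with
the family of events of Kveton et al.\ \cite{Kveton}. We know of no other
published proof of the theorem of \cite{AN}. The recent results
\cite{HG,ZN} on monotone stochastic optimization concern algorithms with
different confidence bounds.

The closest earlier simplification is the reverse amortization of Wang and
Chen \cite{WC}. It avoids the family of events by charging, in each round, the
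errors of well-sampled arms to the other arms. Their theorem requires the
expected reward to depend only on the means, so it does not cover this
problem. Their technique could, however, be substituted into \cite{AN}, and
this is the simplest route we know from existing analyses of optimistic
algorithms. That route would retain the DKW inequality and the two arguments
for a single round. It would also need a sampling threshold for each edge and,
for the square-root bound, a tuning of the thresholds or a second summation.
Our proof has no such thresholds and sums the confidence widths once.

The individual devices we use are known; our contribution is to combine them
into a short proof. Comparing a square-root upper bound with a linear lower
bound is the self-bounding technique from algorithms designed for both
stochastic and adversarial bandits \cite{WL,ZS}. It has been used for
semi-bandits \cite{ZLW}, including those where an arm is played several times
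in a round \cite{multi}. Here it does in one step what reverse amortization
does round by round. Lemma~\ref{lem:coupling} is a one-sided form of the
classical quantile coupling for the Wasserstein distance on the line, where
integrating pointwise estimates of an empirical CDF is also standard; see
\cite{BL}. Prashanth and Bhat \cite{PB} used Wasserstein continuity for risk
estimation and risk-aware bandits.

\section{Problem Formulation}

We use the model of \cite{AN}. A finite directed graph $G=(V,E)$ has a source
and a sink. Edge $i$ has an integer capacity $u_i$ and an unknown distribution
$D_i$ on $[0,1]$ with CDF $F_i$. Write $\bD=(D_i)_{i\in E}$. For a collection
$\p=\{p_1,\dots,p_k\}$ of cycle-free source--sink paths, $a_i(\p)$ counts the
paths that use edge $i$. The feasible family $\F$ consists of the collections
with $a_i(\p)\le u_i$ for all $i$. Every edge is assumed to occur in some
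member of $\F$. This is implicit in \cite{AN}, since otherwise the
initialization of the algorithm never ends.

In round $t$ the player chooses $\p(t)\in\F$. Each traversal of an edge $i$
takes a fresh independent time with distribution $D_i$, also when several
paths share the edge. The player sees all these times and pays the largest
total time of a path. The expected cost of $\p$ is therefore
\[
 r_\bD(\p)=\E\Big[\max_{1\le j\le k}\sum_{i\in p_j}X_{i,j}\Big],
 \qquad X_{i,j}\sim D_i\ \text{independent}.
\]
Fix a minimizer $\p^\star$ of $r_\bD$ over $\F$. The gap of $\p$ and the
regret after $n$ rounds are
\[
 \Delta_\p=r_\bD(\p)-r_\bD(\p^\star),\qquad
 \Reg(n)=\E\Big[\sum_{t=1}^n\Delta_{\p(t)}\Big].
\]
We write $a_{i,t}=a_i(\p(t))$ and $y_+=\max\{y,0\}$.

\section{The Method SDCB-MMLP}

Let $T_i(t)=\sum_{\tau\le t}a_{i,\tau}$. We may suppose that an i.i.d.\
sequence from $D_i$ is drawn in advance for each edge $i$, and that successive
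traversals read successive terms, ordered within a round by path index. Let
$\hat F_{i,l}$ be the empirical CDF of the first $l$ terms. The algorithm of
\cite{AN} has two phases.
\begin{enumerate}
\item While some edge is unobserved, it plays a member of $\F$ containing as
many unobserved edges as possible. This takes at most $|E|$ rounds.
\item In each later round $t$, it sets
\[
 c_{i,t}=\sqrt{\frac{3\ln t}{2T_i(t-1)}},\qquad
 \oF_{i,t}(x)=\min\{\hat F_{i,T_i(t-1)}(x)+c_{i,t},\,1\}\quad(0\le x\le 1).
\]
With $\oD(t)$ the list of distributions on $[0,1]$ having these CDFs, it plays
a minimizer $\p(t)$ of $r_{\oD(t)}$ over $\F$.
\end{enumerate}

\section{Upper Bound}\label{sec:bound}

The parameters are those of \cite{AN}. Let $K$ be the largest number of edges
on a cycle-free source--sink path, so that $0\le\Delta_\p\le K$, and let
\[
 \bar K=\max_{\p\in\F}\sum_{i\in E}a_i(\p),\qquad
 \bar a=\max_{\p\in\F}\max_{i\in E}a_i(\p).
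\]
Let $\kappa$ bound the number of distinct edges used in a
round.\footnote{In \cite{AN} this bound is written as a maximum over the
rounds played. If that maximum is regarded as random, our proof holds
unchanged and gives (1) with $\E[\kappa]$.}
Let $E_\bad$ be the set of edges occurring in some $\p\in\F$ with
$\Delta_\p>0$. For $i\in E_\bad$, put
\[
 \Delta_{i,\min}=\min\{\Delta_\p \mid \p\in\F,\ \Delta_\p>0,\ a_i(\p)>0\}.
\]
For $t>|E|$, the confidence band of edge $i$ fails on the set
\[
 B_{i,t}=\big\{x\in[0,1] \;\big|\;
 |\hat F_{i,T_i(t-1)}(x)-F_i(x)|>c_{i,t}\big\}.
\]
Let $\xi_{i,t}$ be its Lebesgue measure. We need two lemmas.

\begin{lemma}\label{lem:round}
In every run of SDCB-MMLP and every round $t>|E|$,
\[
 \Delta_{\p(t)}\le\sum_{i\in E}\big(2a_{i,t}\,c_{i,t}+\bar a\,\xi_{i,t}\big).
\]
\end{lemma}
\noindent The proof is given in Appendix~\ref{app}.

\begin{lemma}[Hoeffding's inequality \cite{Hoeffding}]\label{lem:hoeffding}
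If $Y$ is binomial with $l\ge1$ trials and success probability $q$, then
$\PP[\,|Y/l-q|\ge\epsilon\,]\le2e^{-2l\epsilon^2}$ for all $\epsilon>0$.
\end{lemma}

\begin{theorem}\label{thm:main}
For every $n\ge1$, SDCB-MMLP has the following regret bounds.
\begin{enumerate}[label=(\arabic*)]
\item (distribution-dependent)
\[
 \Reg(n)\le\sum_{i\in E_\bad}\frac{54\,\bar a^2\kappa}{\Delta_{i,\min}}\ln n
 +3\bar aK|E|.
\]
\item (distribution-independent)
\[
 \Reg(n)\le2\sqrt{6|E|\bar Kn\ln n}+\bar a|E|\sqrt{6\ln n}+3\bar aK|E|.
\]
\end{enumerate}
\end{theorem}

Theorem~5.3 of \cite{AN} is this statement with $534$ in place of $54$, with
$1+\sqrt2$ in place of the leading $2$, and with $\frac{\pi^2}{3}\bar a+1$ in
place of $3\bar a$. Each of these is larger, so that theorem follows.

\begin{proof}
If $|E|=1$ the regret is zero, so let $|E|\ge2$. Put $n_0=\bar a|E|$, and let
\[
 \T=\{t\mid n_0<t\le n,\ \Delta_{\p(t)}>0\}
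\]
be the set of suboptimal rounds after $n_0$. Define the random variables
\[
 R=\sum_{t\in\T}\Delta_{\p(t)},\qquad
 N_i=\sum_{t\in\T}a_{i,t},\qquad
 Z=\bar a\sum_{n_0<t\le n}\ \sum_{i\in E}\xi_{i,t}.
\]
The first $n_0$ rounds include the initialization and have gap at most $K$
each. Thus
\begin{equation}\label{eq:start}
 \Reg(n)\le\bar aK|E|+\E[R].
\end{equation}

\medskip\noindent
(A) \emph{Failures of the confidence band.}
Fix $i$, $t>n_0$ and $x\in[0,1]$. The variable $l\hat F_{i,l}(x)$ is binomial
with success probability $F_i(x)$, and $1\le T_i(t-1)\le\bar at$. A union
bound and Lemma~\ref{lem:hoeffding} give
\[
 \PP[x\in B_{i,t}]\le\sum_{l=1}^{\bar at}
 \PP\Big[|\hat F_{i,l}(x)-F_i(x)|>\sqrt{\tfrac{3\ln t}{2l}}\Big]
 \le\bar at\cdot2t^{-3}.
\]
Integrating over $x$ gives $\E[\xi_{i,t}]\le2\bar a/t^2$. Since
$\sum_{t>n_0}t^{-2}\le1/n_0$,
\begin{equation}\label{eq:Z}
 \E[Z]\le\frac{2\bar a^2|E|}{n_0}=2\bar a\le\bar aK|E|.
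\end{equation}

\medskip\noindent
(B) \emph{Sum of the confidence widths.}
List in order the $N_i$ traversals of edge $i$ in the rounds of $\T$. If the
$s$-th takes place in round $t$, then $T_i(t-1)\ge\max\{1,s-\bar a\}$, because
at most $\bar a$ of the first $s$ belong to round $t$ itself. Hence
\[
 \sum_{t\in\T}\frac{a_{i,t}}{\sqrt{T_i(t-1)}}
 \le\sum_{s=1}^{N_i}\frac{1}{\sqrt{\max\{1,s-\bar a\}}}
 \le\min\{\bar a,N_i\}+2\sqrt{N_i}.
\]
Now sum Lemma~\ref{lem:round} over $\T$, using
$2c_{i,t}\le\sqrt{6\ln n}/\sqrt{T_i(t-1)}$. This gives
\begin{equation}\label{eq:key}
 R\le\sqrt{6\ln n}\,\sum_{i\in E}\Big(2\sqrt{N_i}+\min\{\bar a,N_i\}\Big)+Z.
\end{equation}

\medskip\noindent
(C) \emph{Two applications of Cauchy--Schwarz.}
Since $\sum_iN_i\le\bar Kn$, we have $\sum_i\sqrt{N_i}\le\sqrt{|E|\bar Kn}$.
So \eqref{eq:key} yields
\[
 R\le2\sqrt{6|E|\bar Kn\ln n}+\bar a|E|\sqrt{6\ln n}+Z.
\]
Together with \eqref{eq:start} and \eqref{eq:Z}, this proves the
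distribution-independent bound.

Next let $H=\sum_{i\in E_\bad}1/\Delta_{i,\min}$. Every edge $i$ used in a
round $t\in\T$ lies in $E_\bad$ and has $\Delta_{i,\min}\le\Delta_{\p(t)}$.
Therefore
\begin{equation}\label{eq:self}
 \Big(\sum_{i\in E}\sqrt{N_i}\Big)^2
 \le H\sum_{i\in E_\bad}N_i\Delta_{i,\min}
 \le H\sum_{t\in\T}\Delta_{\p(t)}\sum_{i\in E}a_{i,t}
 \le \bar a\kappa HR.
\end{equation}
As $\min\{\bar a,N_i\}\le\sqrt{\bar aN_i}$, the $i$-th summand in
\eqref{eq:key} is at most $3\sqrt{\bar aN_i}$. Using \eqref{eq:self} and then
$\sqrt{yz}\le(y+z)/2$, we get
\[
 R\le\sqrt{(54\,\bar a^2\kappa H\ln n)\,R}+Z
 \le27\,\bar a^2\kappa H\ln n+\frac R2+Z.
\]
Thus $R\le54\,\bar a^2\kappa H\ln n+2Z$. Together with \eqref{eq:start} and
\eqref{eq:Z}, this proves the distribution-dependent bound.
\end{proof}

\begin{remark}\label{rem}
The coefficient of $\ln n$ can be reduced by a further factor of $\bar a$, at
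the cost of a lower-order term. In \eqref{eq:self} we may replace
$\bar a\kappa$ by $M=\min\{\bar K,\bar a\kappa\}$. Bounding
$\min\{\bar a,N_i\}$ by $\bar a$ in \eqref{eq:key} then gives
$R\le\sqrt{(24MH\ln n)R}+\bar a|E|\sqrt{6\ln n}+Z$, and the same last step
yields
\[
 \Reg(n)\le\sum_{i\in E_\bad}\frac{24M}{\Delta_{i,\min}}\ln n
 +2\bar a|E|\sqrt{6\ln n}+3\bar aK|E|.
\]
\end{remark}

\section{Conclusion}

We reproved both regret bounds of Aoki and Nakamura, with smaller constants,
from a coupling, a binomial tail bound and a single count of traversals.
Uniform concentration of the empirical CDFs is not needed, and neither is any
classification of edges by sample size or of rounds by the size of a positive
gap.

The questions in \cite{AN} about lower bounds and efficient approximation are
not addressed here. In particular, we do not know whether the factor $M$ in
Remark~\ref{rem} is necessary when many paths share edges.

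\appendix
\section{Proof of Lemma~\ref{lem:round}}\label{app}

We first compare the costs under two arbitrary lists of distributions.

\begin{lemma}\label{lem:coupling}
Let $\bD$ and $\bD'$ be lists of distributions on $[0,1]$ with CDFs $F_i$ and
$F'_i$. For every $\p\in\F$,
\[
 r_\bD(\p)-r_{\bD'}(\p)\le
 \sum_{i\in E}a_i(\p)\int_0^1\big(F'_i(x)-F_i(x)\big)_+\,dx.
\]
\end{lemma}

\begin{proof}
Take independent uniform variables $U_{i,j}$ on $(0,1)$. The quantile
\[
 X_{i,j}=\min\{x\in[0,1]\mid F_i(x)\ge U_{i,j}\}
 =\int_0^1\one\{F_i(x)<U_{i,j}\}\,dx
\]
has CDF $F_i$, because $X_{i,j}\le x$ exactly when $U_{i,j}\le F_i(x)$. Define
$X'_{i,j}$ in the same way from $F'_i$ and the same $U_{i,j}$. Then
\begin{align*}
 \max_j\sum_{i\in p_j}X_{i,j}-\max_j\sum_{i\in p_j}X'_{i,j}
 &\le\sum_{j=1}^k\sum_{i\in p_j}(X_{i,j}-X'_{i,j})_+\\
 &\le\sum_{j=1}^k\sum_{i\in p_j}
 \int_0^1\one\{F_i(x)<U_{i,j}\le F'_i(x)\}\,dx.
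\end{align*}
The last indicator has mean $(F'_i(x)-F_i(x))_+$, so taking expectations
proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:round}}]
Write $\oD=\oD(t)$. The algorithm ensures $r_\oD(\p(t))\le r_\oD(\p^\star)$.
Applying Lemma~\ref{lem:coupling} to each bracket below, we get
\begin{align*}
 \Delta_{\p(t)}
 &\le\big[r_\bD(\p(t))-r_\oD(\p(t))\big]
   +\big[r_\oD(\p^\star)-r_\bD(\p^\star)\big]\\
 &\le\sum_{i\in E}\int_0^1\Big(a_{i,t}\big(\oF_{i,t}(x)-F_i(x)\big)_+
   +a_i(\p^\star)\big(F_i(x)-\oF_{i,t}(x)\big)_+\Big)\,dx.
\end{align*}
For $x\notin B_{i,t}$ we have $F_i(x)\le\oF_{i,t}(x)\le F_i(x)+2c_{i,t}$, so
the integrand is at most $2a_{i,t}c_{i,t}$. For $x\in B_{i,t}$ it is at most
$\bar a\,|\oF_{i,t}(x)-F_i(x)|\le\bar a$. The $i$-th integral is therefore at
most $2a_{i,t}c_{i,t}+\bar a\,\xi_{i,t}$.
\end{proof}

\end{document}
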